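# POPULATION FICTITIOUS PLAY BEYOND EVOLUTIONARY STABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuity limit of fictitious play in a randomly matched population, for symmetric 2-player games with an isolated interior equilibrium. We ask when the strategy shares converge to this equilibrium from *every* full-support density of initial weights. Evolutionary stability is known to suffice. We show that, if the equilibrium has index +1, the inequality defining an ESS need only hold for mutants against which two pure strategies tie. Alternatively, it need only hold for mutants that preserve the total share of some nonempty proper set of strategies. For every number $n\ge 3$ of strategies, this covers an open set of games whose equilibrium is not an ESS. For $n=3$ we obtain a necessary and sufficient condition. Our sufficient conditions also give convergence in the diffusion limit, and for symmetric stochastic fictitious play with any positive density of shocks. A complete characterization for $n\ge4$ remains open.

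## 1. Introduction

Under fictitious play [2, 15], a player counts the actions of her past opponents and chooses a best reply to their frequencies. Beliefs converge in zero-sum games [15] and potential games [11]. In the symmetric continuous-time version they also converge in games with an interior evolutionarily stable strategy (ESS) [4]. In general they need not converge [16].

Hopkins [7] placed the algorithm in a large population whose members keep private records. Ramsza and Seymour [14] derived two equations for the density of these records, a continuity equation and a diffusion equation. They solved the first for an arbitrary initial density $p_0$, which we call the *prior*, and showed that the strategy shares obey

$$\dot\mu_i=\sum_{j\ne i}g_{ij}(t)\big([A\mu]_i-[A\mu]_j\big),\qquad g_{ij}=g_{ji}>0. \tag{1}$$

The coefficients depend on the prior, which an observer is unlikely to know. It is therefore natural to ask which equilibria are reached whatever the prior may be. We call them *prior-proof*.

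Both papers treat (1) as a positive definite dynamic $\dot\mu=PA\mu$. An interior ESS is stable under such dynamics [6, 7], and the convexity arguments of [9, 10] give global convergence. Perepelitsa [13] studies the same continuity equation for $2\times2$ games and for strictly concave payoffs. Positive definiteness alone can give little more: if $u\cdot Au>0$ for some tangent vector $u$, then every $P$ close to $uu^{\mathrm T}$ destabilizes the equilibrium. Particular dynamics can converge to equilibria that are not evolutionarily stable [3, 18], but those results are tied to the dynamic in question.

The matrix in (1), however, is a graph Laplacian, because each player who revises moves from one pure strategy to another. We show that this makes the class of prior-proof equilibria strictly larger than the class of interior ESSs.

Our main result, Theorem 2.2, gives two sufficient conditions in any dimension. Each asks for index +1, and for the ESS inequality only on finitely many hyperplanes. For three strategies the first condition is also necessary (Theorem 3.2). In any dimension, we determine which games on the smooth boundary of the ESS region have a whole neighbourhood of prior-proof games (Proposition 3.4). We also add these games to the classes in which Hofbauer and Sandholm [5] proved convergence of stochastic fictitious play.

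The proof starts from the expected-maximum function of discrete choice theory [8], which is the usual Lyapunov function for an ESS [9]. The sign pattern of its second derivatives was used in [5] for supermodular games. The step we believe to be new is to average this function with its own minimum along a subspace chosen from the payoff matrix. For three strategies and smooth dynamics, sufficiency could also be derived from planar stability theory [12], but that argument does not extend to more strategies.

Section 2 sets out the model and proves the main theorem. Section 3 discusses sharpness, examples and related dynamics. Section 4 concludes, and two longer proofs are given in the Appendices.

## 2. The model

2.1. **General setting.** Let $A=(a_{ij})$ be the payoff matrix of a symmetric 2-player game with $n\ge3$ pure strategies. Let $\triangle_n$ be the simplex, with vertices $e_i$. Let $T=\{u\in\mathbb R^n:\sum_iu_i=0\}$, and let $\Pi$ be the orthogonal projection onto $T$. We write

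$$B=-\Pi A|_T,\qquad Q(u)=u\cdot Bu=-u\cdot Au,\qquad d_{ij}=e_i-e_j,\qquad u(S)=\sum_{i\in S}u_i .$$

Transposes, determinants and eigenvalues involving $B$ are taken on $T$. A set $S$ of strategies is *proper* if neither it nor its complement is empty. Except in Section 3.3, we assume the following.

**Condition 2.1.** The game has a symmetric Nash equilibrium $\mu^*\in\operatorname{int}\triangle_n$, and $\det B\neq0$.

Thus $\Pi A\mu^*=0$ and $\mu^*$ is isolated. Its index is the sign of $\det B$. For a mutant $\nu=\mu^*+u$ we have $Q(u)=\mu^*\cdot A\nu-\nu\cdot A\nu$, so $\mu^*$ is an ESS exactly when $Q$ is positive definite. We consider two weaker properties, concerning *ties* and *cuts*.

- **(T)** $Q\ge0$ on every hyperplane $T_{ij}=\{u\in T:[Au]_i=[Au]_j\}$, $i\ne j$, and $Q$ is positive definite on at least one of them.
- **(C)** $Q$ is positive definite on every hyperplane $\{u\in T:u(S)=0\}$ with $S$ proper.

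An interior ESS satisfies both, and has $\det B>0$.

2.2. **The continuity limit.** A player holds a vector of weights $x\in\Omega=\mathbb R^n_+$. She plays $i$ when $x\in\Omega_i$, the set on which $[Ax]_i$ is maximal. A *prior* is a probability density $p_0$ with support $\Omega$. By [14, Prop. 2.2], the continuity equation $\partial_tp+\mu\cdot\nabla p=0$ is solved by $p(x,t)=p_0(x-c(t))$, where

$$\dot c_i(t)=\mu_i(t)=\mathbf P\big(X+c(t)\in\Omega_i\big),\qquad c(0)=0,\qquad X\sim p_0. \tag{2}$$

We say that $\mu^*$, or the game, is *prior-proof* if $\mu(t)\to\mu^*$ for every prior and every solution of (2). In [14] the prior is also continuously differentiable. This makes no difference below, since our positive results need no smoothness and our counterexamples are smooth.

**Theorem 2.2.** *Assume Condition 2.1. If $\det B>0$ and either (T) or (C) holds, then $\mu^*$ is prior-proof.*

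The rest of this section proves the theorem.

2.3. **Switching.** A *noise* is a random vector $\xi$ in $T$ whose law is absolutely continuous and has full support. Given a noise and a point $m\in\operatorname{int}\triangle_n$, define for $y\in T$

$$F_i(y)=\mathbf P(\xi_i+y_i\text{ is the largest coordinate of }\xi+y),$$

$$G(y)=\mathbf E\big[\max_i(\xi_i+y_i)-\max_i\xi_i\big]-m\cdot y .$$

The integrand is bounded for each $y$, so no moment assumption is needed. Part (a) of the next proposition is a finite-difference form of (1).

**Proposition 2.3.** *(a) If $y,y'\in T$ and $\Delta=y'-y$, then*

$$F(y')-F(y)=\sum_{(i,j):\,\Delta_i>\Delta_j}\pi_{ij}\,d_{ij}\qquad\text{with all }\pi_{ij}>0 .$$

*(b) The function $G$ is $C^1$ and strictly convex, with $\nabla G=F-m$. It grows at least linearly, and so has a unique minimizer $y^*$.*

*Proof.* Ties have probability zero. Let $\pi_{ij}$ be the probability that the largest coordinate is $j$ at $y$ and $i$ at $y'$. Such a switch requires $\Delta_i>\Delta_j$. Conversely, if $\Delta_i>\Delta_j$, it occurs whenever $0<(\xi+y)_j-(\xi+y)_i<\Delta_i-\Delta_j$ and the other coordinates are low enough. This describes a nonempty open subset of $T$, which proves (a).

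Dominated convergence shows that $\nabla G=F-m$ and that $F$ is continuous. By (a), $(F(y')-F(y))\cdot\Delta>0$ for $\Delta\ne0$, so $G$ is strictly convex. Finally, $G(sy)/s\to\max_iy_i-m\cdot y>0$ as $s\to\infty$, for each $y\ne0$. For a convex function this implies linear growth. □

The map $\Pi A$ has kernel $\mathbb R\mu^*$ and sends $\operatorname{int}\Omega$ onto $T$. Hence $\xi=\Pi AX$ is a noise for every prior. Taking $m=\mu^*$ and $y=\Pi Ac$ turns (2) into

$$\dot y=-B\,\nabla G(y),\qquad \mu=\mu^*+\nabla G(y),\qquad y(0)=0. \tag{3}$$

2.4. **A Lyapunov function.** Fix a subspace $E\subset T$ and a number $\theta\in(0,1]$, and put

$$\Phi(y)=\min_{z\in E}G(y+z),\qquad W=\theta G+(1-\theta)\Phi. \tag{4}$$

The minimum is attained at a unique point $\tilde y\in y+E$. We write $u=\nabla G(y)$ and $\tilde u=\nabla G(\tilde y)$, so that $\tilde u\perp E$.

The function $\Phi$ is convex, and $\Phi(y+z)\le G(\tilde y+z)$ for all $z\in T$, with equality at $z=0$. Its only subgradient at $y$ is therefore $\tilde u$, and $\Phi$ is $C^1$. So $W$ is convex and $C^1$. Since $W\ge\theta G+(1-\theta)G(y^*)$, with equality at $y^*$, it grows linearly and has unique minimizer $y^*$. Along (3) we have $\dot W=-D(y)$, where

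$$D(y)=\big(\theta u+(1-\theta)\tilde u\big)\cdot Bu. \tag{5}$$

The vector $\tilde u$ depends on the noise. When $E$ is a line or a hyperplane, Proposition 2.3 confines it to a polytope that depends only on $u$.

**Proposition 2.4.** *(a) Let $E=\mathbb Rh$ with $h\neq0$, and let $R(h)=\{d_{ij}:h_i>h_j\}$. Then $D(y)$ is a convex combination, with strictly positive weights, of the numbers*

$$q_d(u)=Q(u)-(1-\theta)\,\frac{(h\cdot u)(d\cdot Bu)}{h\cdot d},\qquad d\in R(h). \tag{6}$$

*(b) Let $E=T\cap w^\perp$, where $w\in T$ and $w(S)\ne0$ for every proper $S$. Then $\tilde u=\gamma w$, where $\gamma$ is a convex combination of the ratios $u(S)/w(S)$.*

*Proof.* (a) Write $y-\tilde y=sh$. If $s=0$, then $\tilde u=u$ and $h\cdot u=0$, so $D(y)$ and every $q_d(u)$ equal $Q(u)$.

Otherwise, Proposition 2.3(a) gives $u-\tilde u=\sum_{d\in R(h)}\alpha_dd$, with every $\alpha_d$ nonzero and of the sign of $s$. Since $h\cdot\tilde u=0$, we have $h\cdot u=\sum_d\alpha_d\,(h\cdot d)$. The numbers $\lambda_d=\alpha_d\,(h\cdot d)/(h\cdot u)$ are thus positive and sum to 1, and

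$$u-\tilde u=\sum_d\lambda_d\,\frac{h\cdot u}{h\cdot d}\,d .$$

Substitute this into $D=Q(u)-(1-\theta)(u-\tilde u)\cdot Bu$.

(b) Since $\tilde u\perp E$, we have $\tilde u=\gamma w$ for some $\gamma$. Let $\Delta=y-\tilde y$. If $\Delta=0$, every ratio equals $\gamma$.

Otherwise, up to a constant vector, $\Delta$ is a positive combination of the indicators of its proper upper level sets. As $w\cdot\Delta=0$, two of these sets satisfy $w(S)>0>w(S')$. By Proposition 2.3(a), $u-\tilde u$ has positive sum over every proper upper level set of $\Delta$. Hence $u(S')/w(S')<\gamma<u(S)/w(S)$. □

We now choose $E$ and $\theta$.

**Proposition 2.5.** *Suppose that $\det B>0$ and that (T) or (C) holds. Then there are $E$, $\theta$ and a vector $w\in T$ with $Q(w)=0$, all depending only on $B$, such that for every noise, every $m$ and every $y$,*

$$D(y)\ge0,\qquad\text{with equality only if }\nabla G(y)\in\mathbb Rw. \tag{7}$$

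*Proof.* If $Q$ is positive definite, take $\theta=1$, $w=0$ and any $E$.

Otherwise $Q$ is positive definite on a hyperplane but not on $T$. So $B+B^{\mathrm T}$ has exactly one nonpositive eigenvalue, and

$$\det(B^{\mathrm T}+B)\le0<\det B^{\mathrm T}.$$

By the intermediate value theorem there are $\theta\in(0,1]$ and $w\ne0$ with

$$B^{\mathrm T}w=-\theta Bw .$$

Put $v=Bw\neq0$. Then $w\cdot Bu=-\theta\,v\cdot u$ for all $u$. Taking $u=w$ gives $Q(w)=0$. Consequently

$$Q(u-sw)=Q(u)-s(1-\theta)\,v\cdot u\qquad(u\in T,\ s\in\mathbb R). \tag{8}$$

*Case (T).* Take $E=\mathbb Rv$. For $d=d_{ij}\in R(v)$, let $s_d=(d\cdot Bu)/(d\cdot v)$. Comparing (6) with (8) gives

$$q_d(u)=Q(u-s_dw).$$

Moreover $d\cdot B(u-s_dw)=0$, which means that $u-s_dw\in T_{ij}$. So every $q_d(u)$ is nonnegative, and $D\ge0$ by Proposition 2.4(a).

Now choose $i,j$ with $Q$ positive definite on $T_{ij}$. Since $Q(w)=0$, we have $w\notin T_{ij}$, that is, $v_i\ne v_j$. Thus one of $\pm d_{ij}$, say $d$, belongs to $R(v)$. If $D=0$, then $q_d(u)=0$, and hence $u=s_dw$.

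*Case (C).* Since $Q(w)=0$, property (C) forces $w(S)\ne0$ for every proper $S$. Take $E=T\cap w^\perp$. By Proposition 2.4(b), (5) and (8),

$$D=\theta Q(u)+(1-\theta)\gamma\,w\cdot Bu=\theta\,Q(u-\gamma w).$$

By (8), the map $s\mapsto Q(u-sw)$ is affine. At $s=u(S)/w(S)$ the vector $u-sw$ has zero sum over $S$, so the value there is positive unless $u=sw$. As $\gamma$ is a convex combination of these values of $s$, (7) follows. □

2.5. **Convergence.**

**Proposition 2.6.** *Suppose that $\det B\ne0$ and that (7) holds with $Q(w)=0$. Then every solution of $\dot y=-B\nabla G(y)$ converges to $y^*$. The only bounded solution defined on all of $\mathbb R$ is $y\equiv y^*$.*

*Proof.* First consider a solution on $\mathbb R$ along which $W$ is constant. By (7), $u(t)=\alpha(t)w$. The path therefore lies on a line parallel to $Bw$, and $\dot G=-Q(u)=0$. A strictly convex function is not constant on a segment, so the path is a single point. Then $Bu=0$, and the point is $y^*$.

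Along any forward solution $W$ is nonincreasing, so the solution is bounded. By the Arzelà–Ascoli theorem, a sequence of its time shifts converges to a solution on $\mathbb R$ with $W\equiv\lim_{t\to\infty}W(y(t))$. This limit is thus $W(y^*)$, and $y(t)\to y^*$.

For a bounded solution on $\mathbb R$, the same argument gives $W(y(t))\to W(y^*)$ as $t\to-\infty$. Monotonicity then forces $W(y(t))\equiv W(y^*)$. □

Theorem 2.2 follows from (3) and Propositions 2.5 and 2.6.

## 3. Discussion

3.1. **Three strategies.** We begin with a necessary condition that holds for every $n$. It is proved in Appendix A.

**Proposition 3.1.** *Let $L=\sum_{i<j}g_{ij}d_{ij}d_{ij}^{\mathrm T}$ with all $g_{ij}\ge0$. If $BL$ has an eigenvalue with negative real part, then there is a smooth prior for which $\mu(t)\not\to\mu^*$.*

Put

$$s_{ij}=Q(d_{ij})=a_{ij}+a_{ji}-a_{ii}-a_{jj}.$$

**Theorem 3.2.** *Let $n=3$ and assume Condition 2.1. Then $\mu^*$ is prior-proof if and only if $\det B>0$ and the numbers $s_{12},s_{13},s_{23}$ are nonnegative and not all zero.*

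*Proof.* Let $\mu^*$ be prior-proof. Proposition 3.1 with $L=d_{ij}d_{ij}^{\mathrm T}$ gives $s_{ij}\ge0$. With all $g_{ij}=1$ we have $L=3I$ on $T$, which gives $\det B>0$. If all $s_{ij}$ vanish, then $Q\equiv0$ and $G$ is constant along (3). In that case $\mu(t)\not\to\mu^*$ for any prior with $\mu(0)\ne\mu^*$, by (10) in Appendix A.

Conversely, let $J$ be the rotation of the plane $T$ through a right angle. The line $T_{ij}$ is spanned by $u=B^{-1}Jd_{ij}$. The identity $J^{\mathrm T}B^{-1}J=B^{\mathrm T}/\det B$ gives $Q(u)=s_{ij}/\det B$. So (T) holds, and Theorem 2.2 applies. □

By comparison, $\mu^*$ is an ESS exactly when the $s_{ij}$ are positive and their square roots satisfy the strict triangle inequalities. Prior-proofness drops the triangle inequalities and asks for index +1 instead.

**Example 3.3.** Consider the rock–paper–scissors game

$$A=\begin{bmatrix}0&-l_1&b_3\\ b_1&0&-l_2\\ -l_3&b_2&0\end{bmatrix},\qquad b_i,l_i>0 .$$

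All cofactors of $A$ are positive, so Condition 2.1 holds with $\det B>0$. The game is therefore prior-proof exactly when $b_i\ge l_i$ for all $i$, with at least one strict inequality. In words, the winner of each contest must gain at least what the loser loses, and in some contest strictly more. This is stronger than the inequality $b_1b_2b_3\ge l_1l_2l_3$ that governs classical continuous-time fictitious play [3].

For instance, take $b=(2,1,1)$ and $l=(1,1,1)$. Then $\mu^*=(3,4,5)/12$ and $Q(u)=-u_1u_2$, so $\mu^*$ is not an ESS. The construction in Proposition 2.5 gives $w=(1,0,-1)$, $\theta=3/4$ and

$$W(y)=\tfrac34\,G(y)+\tfrac14\min_{s\in\mathbb R}G(y+s\,\Pi e_2).$$

The two forms (6) are $\tfrac34u_2^2$ and $0$.

3.2. **More strategies.** Every linear map $B$ of $T$ comes from a game with any prescribed interior equilibrium: take $Ax=-B\big(x-(\sum_ix_i)\mu^*\big)$. Choose orthonormal vectors $w,v\in T$ and put

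$$B_\varepsilon=I-ww^{\mathrm T}+vw^{\mathrm T}-wv^{\mathrm T}-\varepsilon I .$$

For $\varepsilon=0$ the determinant is 1, $B_0w=v$, and $Q$ is nonnegative with zero set $\mathbb Rw$. If $v$ has distinct coordinates, then $Q$ is positive definite on every $T_{ij}$, which is an open condition. For small $\varepsilon>0$, however, $Q(w)<0$. Thus **for every $n\ge3$ there is a nonempty open set of prior-proof games whose interior equilibrium is not an ESS.**

For $n=4$, neither (T) nor (C) is necessary. Take small $\varepsilon>0$ and normalize the following vectors.

- With $w=(1,1,-1,-1)$ and $v=(3,-3,1,-1)$, property (T) holds. Property (C) fails because $w_1+w_3=0$.
- With $w=(1,1,1,-3)$ and $v=(1,1,-2,0)$, property (C) holds. Property (T) fails because $w\in T_{12}$.

The smooth part of the boundary of the ESS region consists of the games in which $Q\ge0$ vanishes exactly on a line. There we have an exact answer for every $n$.

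**Proposition 3.4.** *Let $A$ satisfy Condition 2.1, and let $Q\ge0$ have zero set $\mathbb Rw$, with $w\neq0$. Put $v=Bw$. All games in some neighbourhood of $A$ are prior-proof if and only if $w(S)\ne0$ for some level set $S=\{i:v_i=\kappa\}$ of $v$.*

*Proof.* Nearby games also satisfy Condition 2.1.

Suppose that $w(S)\ne0$ for a level set $S$. Let $h=v+\varepsilon\,\Pi\mathbf 1_S$, with $\varepsilon$ small and $\varepsilon w(S)<0$. Then $R(h)=R(v)$, and $h\cdot w<0$ because $v\cdot w=0$. For each $d\in R(h)$, the form

$$k_d(u)=-\frac{(h\cdot u)(d\cdot Bu)}{h\cdot d}$$

is therefore positive at $w$. On the unit sphere, $k_d$ is positive near $\pm w/|w|$, and $Q$ is bounded away from zero elsewhere. Hence all the forms $q_d=Q+(1-\theta)k_d$ are positive definite for some $\theta<1$ close to 1. With $h$ and $\theta$ fixed, they remain so for nearby games. Propositions 2.4(a) and 2.6 then give convergence for every prior.

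Suppose instead that $w$ has zero sum over every level set of $v$. Let $L$ be the sum of $d_{ij}d_{ij}^{\mathrm T}$ over the pairs with $v_i=v_j$. Then $Lv=0$, and $w=Lz$ for some $z\in T$. For $\varepsilon>0$, the game $A+\varepsilon zw^{\mathrm T}/|w|^2$ has an operator $B'$ satisfying

$$LB'w=L(v-\varepsilon z)=-\varepsilon w .$$

So $B'L$ has the eigenvalue $-\varepsilon$, and Proposition 3.1 applies. □

3.3. **Stochastic fictitious play.** The convexity of $W$ gives a further result, for which no interior equilibrium is needed. Let payoffs be perturbed by shocks with a strictly positive density on $\mathbb R^n$. Their projection onto $T$ is a noise, and the perturbed best reply to $x$ is $F(\Pi Ax)$. In symmetric stochastic fictitious play [5], the empirical frequencies satisfy

$$x_{k+1}=x_k+\frac{\sigma_{k+1}-x_k}{k+1},$$

where $\sigma_{k+1}\in\triangle_n$ has conditional mean $F(\Pi Ax_k)$ given the past.

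**Proposition 3.5.** *Suppose that $\det B>0$ and that (T) or (C) holds. For every such density of shocks, the dynamic $\dot x=F(\Pi Ax)-x$ has a unique rest point $\bar x$ in $\triangle_n$. This point is globally asymptotically stable, and $x_k\to\bar x$ almost surely.*

*Proof.* Brouwer's theorem gives a rest point $\bar x$, and it is interior. Define $G$ with $m=\bar x$, so that $y^*=\Pi A\bar x$, and take $W$ from Proposition 2.5. The variable $y=\Pi Ax$ satisfies

$$\dot y=-B\nabla G(y)-(y-y^*).$$

By (7) and convexity,

$$\dot W=-D(y)-\nabla W(y)\cdot(y-y^*)\le-\big(W(y)-W(y^*)\big).$$

The map $x\mapsto\Pi Ax$ is injective on $\triangle_n$, so uniqueness and global stability follow.

For a recursion with steps $1/(k+1)$, a continuous mean field and bounded martingale noise, the limit set is almost surely internally chain transitive for the mean dynamic [1, Thm. 3.6]. If a continuous Lyapunov function decreases strictly away from a single rest point, that point is the only such set [1, Prop. 3.27]. □

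3.4. **Diffusion limit.** The second approximation in [14] is

$$\frac{\partial p}{\partial t}+\sum_i\mu_i\frac{\partial p}{\partial x_i}=\frac\delta2\sum_i\mu_i\frac{\partial^2p}{\partial x_i^2},\qquad \mu_i=\int_{\Omega_i}p\,dx, \tag{9}$$

with no flux through $\partial\Omega$. Its asymptotics are obtained there for $2\times2$ anti-coordination games, and other games are left open. Since our $E$ and $\theta$ do not depend on the noise, they can still be used when the noise changes over time. In Appendix B we prove the following.

**Proposition 3.6.** *Under the hypotheses of Theorem 2.2, the shares in (9) converge to $\mu^*$ for every prior and every $\delta>0$.*

## 4. Conclusions

Viewing population fictitious play as a positive definite dynamic discards information that matters for convergence. Given index +1, the ESS inequality is needed only on the tie hyperplanes, or only on the cut hyperplanes. One convex Lyapunov function then handles the continuity limit, the diffusion limit and symmetric stochastic fictitious play.

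For the continuity limit, the result is exact with three strategies. With more strategies, Proposition 3.4 gives an exact answer along the smooth boundary of the ESS region.

Two questions remain. We have no general characterization for $n\ge4$, and we do not know whether stability of $-BL$ for every Laplacian $L$ with positive weights implies prior-proofness there. Also, our sufficient conditions allow $Q$ at most one negative eigenvalue. Taking partial minima along several subspaces at once may remove this restriction.

## Appendix A. Priors that prevent convergence

A.1. **Realizing a noise.** Every smooth positive density on $T$ is the density of $\Pi AX$ for some smooth prior. To see this, write $x=\zeta+s\mu^*$ with $\zeta\in T$, so that $\Pi Ax=-B\zeta$. As $B$ is invertible, it suffices to give $\zeta$ an arbitrary smooth positive density $\rho$.

Let $\chi(x)=\exp\big(-\sum_i(x_i+1/x_i)\big)$ on $\operatorname{int}\Omega$, and $\chi=0$ elsewhere. The function $K(\zeta)=\int\chi(\zeta+s\mu^*)\,ds$ is smooth and positive. The required prior is a constant multiple of $\rho(\zeta)\chi(x)/K(\zeta)$.

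Translating the noise is the same as changing the initial point in (3). So every initial point is realized by some prior.

By convexity, $|\nabla G(y)|\ge\big(G(y)-G(y^*)\big)/|y-y^*|$, and the right side is nondecreasing along rays from $y^*$. Hence

$$\mu(t)\to\mu^*\quad\text{implies}\quad y(t)\to y^*. \tag{10}$$

A.2. **Proof of Proposition 3.1.** Let $Z$ be a standard Gaussian vector in $\mathbb R^n$. For $R>0$, let $F^\eta$ be the choice function of the noise $\Pi(Z+R\eta)$. Its derivative at $0$ is $\mathbf E[e_IZ^{\mathrm T}]$, where $I$ is the index of the largest coordinate of $Z+R\eta$. By dominated convergence, as $R\to\infty$,

$$F^{e_i}(0)\to e_i,\qquad DF^{e_i}(0)\to0,$$

$$F^{e_i+e_j}(0)\to\tfrac12(e_i+e_j),\qquad DF^{e_i+e_j}(0)\to\frac{d_{ij}d_{ij}^{\mathrm T}}{2\sqrt\pi}.$$

Fix $\varepsilon>0$ with $\varepsilon\sum_{i<j}g_{ij}<\min_i\mu_i^*$. For large $R$, the linear system

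$$\sum_ir_iF^{e_i}(0)+\varepsilon\sum_{i<j}g_{ij}F^{e_i+e_j}(0)=\mu^*$$

has a positive solution $r$. Summing coordinates shows that the weights $r_i$ and $\varepsilon g_{ij}$ add up to 1.

The corresponding mixture of noises has a smooth positive density and has $y^*=0$. The linearization of (3) at $0$ tends to $-\varepsilon BL/(2\sqrt\pi)$ as $R\to\infty$. For large $R$ it therefore has an eigenvalue with positive real part.

By the centre-stable manifold theorem [17, Thm. III.7], the orbits that stay near such a rest point lie in a $C^1$ submanifold of positive codimension. The flow is smooth and complete, so the initial points whose orbits converge to $0$ form a null set. Choose any other initial point, realize it by a smooth prior as in A.1, and apply (10). □

## Appendix B. Asymptotics of the diffusion limit

B.1. **Representation.** By [14, Appendix A], the solution of (9) is the density of

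$$Z(c(t))=\big(Z_1(c_1(t)),\dots,Z_n(c_n(t))\big),\qquad \dot c=\mu,\qquad c(0)=0 .$$

Here, given $X\sim p_0$, the $Z_j$ are independent Brownian motions with drift 1 and variance $\delta$, started at $X_j$ and reflected at 0. Thus

$$Z_j(s)=X_j+s+\sqrt\delta\,\beta_j(s)+\ell_j(s),$$

where $\beta_j$ is a standard Brownian motion and $\ell_j$ is continuous and nondecreasing. The term $\ell_j$ is bounded by $\sup_s(-s-\sqrt\delta\beta_j(s))$, which has mean $\delta/2$. The explicit transition density [14, (44) and (58)] is at most $2/\sqrt{2\pi\delta s}$.

For each $t$, the vector $\xi^t=\Pi A\big(Z(c(t))-c(t)\big)$ is a noise. Let $F^t$ be its choice function, and put

$$G^t(y)=\mathbf E\big[\max_i(\xi^t_i+y_i)-\max_i\xi_i^0\big]-\mu^*\cdot y .$$

This differs from the function in Section 2.3 by a finite constant. With $y=\Pi Ac$ we have $\mu(t)=F^t(y(t))$ and $\dot y=-B\nabla G^t(y)$. Below, $C$ denotes constants independent of $t$.

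B.2. **A growth bound.** Let $\phi$ be smooth, convex and $M$-Lipschitz, so that $\int\phi''\le2M$. Itô's formula and the density bound give, for $s<s'$,

$$\big|\mathbf E\big[\phi(Z_j(s')-s')-\phi(Z_j(s)-s)\big]\big|\le CM\big(\sqrt{s'}-\sqrt s+\mathbf E[\ell_j(s')-\ell_j(s)]\big).$$

By mollification, smoothness is not needed. Apply this to one coordinate at a time, conditionally on $X$ and on the other coordinates. For $t<t'$ we obtain

$$\sup_y|G^{t'}(y)-G^t(y)|\le\Lambda(t')-\Lambda(t),\qquad \Lambda(t)=C\sum_j\Big(\sqrt{c_j(t)}+\mathbf E\,\ell_j(c_j(t))\Big). \tag{11}$$

The function $\Lambda$ is continuous, and $\Lambda(t)\le C(1+\sqrt t)$.

Form $W^t$ from $G^t$ by (4), with $E$ and $\theta$ from Proposition 2.5. Then (11) also holds for $W^t$. Together with (7), this shows that the continuous function $W^t(y(t))-\Lambda(t)$ has nonpositive upper right Dini derivative. It is therefore nonincreasing. On the other hand,

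$$W^t(y)\ge\theta G^0(y)+(1-\theta)\min G^0-\Lambda(t),$$

and $G^0$ grows linearly. Hence

$$|y(t)|\le C(1+\sqrt t). \tag{12}$$

Since $y=-B(c-t\mu^*)$, it follows that $c(t)/t\to\mu^*$.

B.3. **Proof of Proposition 3.6.** As $c(t)/t\to\mu^*$, the vector $\xi^t/\sqrt t$ converges in law to the image under $\Pi A$ of a centred Gaussian with covariance $\delta\operatorname{diag}(\mu^*)$. This limit is a noise. Let $F^\infty$ be its choice function. Ties have probability zero in the limit, so

$$F^t(\sqrt t\,z_t)\to F^\infty(z)\qquad\text{whenever }t\to\infty\text{ and }z_t\to z .$$

Take any sequence $t_k\to\infty$, and put

$$z_k(s)=\frac{y(t_k+s\sqrt{t_k})}{\sqrt{t_k}} .$$

These functions are uniformly Lipschitz. By (12), a subsequence converges locally uniformly to a bounded function $z$ on $\mathbb R$. Along this subsequence, $\mu(t_k+s\sqrt{t_k})\to F^\infty(z(s))$ for every $s$. Dominated convergence then gives

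$$\dot z=-B\big(F^\infty(z)-\mu^*\big).$$

By Propositions 2.5 and 2.6, $z$ is the constant solution, at which $F^\infty(z)=\mu^*$. Thus $\mu(t_k)\to\mu^*$ along the subsequence. The sequence $t_k$ was arbitrary, so $\mu(t)\to\mu^*$. □
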